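\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newcommand{\prob}{\operatorname{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\textsc{sample}}
\newcommand{\alg}{\textsc{pivotcount}}
\newcommand{\bb}{\mathbf{b}}
\title{\textbf{Set cardinality estimation\\ through comparisons of random samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many three-way comparisons it takes to estimate the cardinality $n$ of an ordered set from independent uniform samples. A $(1\pm\epsilon)$-approximation with probability $1-\delta$ takes $(2+o(1))\sqrt{nk\log_2(nk)}$ comparisons, where $k\sim2\epsilon^{-2}\ln(\delta^{-1})$ (for $\epsilon,\delta\to0$ and $k=o(n/\log^3n)$). Finding one repeat takes $(1+o(1))\sqrt{\pi n\log_2n}$ comparisons in expectation (for known $n$). For $\delta=1/4$ we obtain the order of growth at every precision $\epsilon\le1/2$: for instance, it is $\Theta(n\sqrt{\log n\log\log n})$ at $\epsilon=n^{-1/2}$, and $\Theta(n\log^2n)$ for exact counting.
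\end{abstract}
\vspace*{15pt}

Counting the repeats in a random sample is an old way of measuring a set~\cite{Schnabel}, and one still being developed (see e.g.~\cite{CDH}). Bressan, Peserico and Pretto~\cite{BPP} showed that it suffices to wait for $k=\Theta(\epsilon^{-2}\log(\delta^{-1}))$ repeats, which takes $O(\sqrt{nk})$ samples when $k=O(n)$; and $\Omega(\sqrt n)$ samples are necessary~\cite{RT}. These bounds charge nothing for \emph{recognizing} a repeat. That is reasonable if elements can be hashed. If they can only be compared, keeping the samples sorted costs order $\sqrt{nk}\log n$ comparisons, more than the sampling itself. This note asks how many comparisons are really needed.

The closest earlier work is by Jacob~\cite{Jacob}, who proved that $t\le N$ comparisons can find a duplicate hidden among $N$ numbers with probability $\Theta(t^2/(N^2\log t))$, and no better. That already points to $\sqrt{n\log n}$ as the cost of one repeat. We claim no novelty for this order of growth, nor for the idea of sorting only a narrow range of values (see also~\cite{BJKST}). However, an estimator need not exhibit any duplicate, and strict inequalities also carry information about $n$. We measure this information through Stanley's order polynomial~\cite{Stanley}. In the regimes stated in the abstract, this yields the leading constants for estimation and for the first repeat, as well as the tradeoff between samples and comparisons. A separate argument, tight up to constant factors for $\delta=1/4$, covers all finer precisions.

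\section{Estimating set cardinality with few comparisons}
Let $V$ be a totally ordered set of $n$ elements, and let each call to \rs($V$) give an independent uniform element of $V$. An algorithm can inspect its samples only by comparing two of them, with outcome $<$, $=$ or $>$; all other computation is free. In the analysis we may thus identify $V$ with $\{1,\dots,n\}$. An estimate $\hat n$ is \emph{accurate} if $|\hat n-n|\le\epsilon n$. We write $\log$ for $\log_2$. Asymptotics are for $n\to\infty$, and $\epsilon\in(0,1/2]$ and $\delta\in(0,1/4]$ may depend on $n$. Let
\[
k=\Big\lceil\frac{2+2\epsilon}{\epsilon^2}\ln\frac3\delta\Big\rceil,
\qquad \Lambda=\sqrt{nk\log(nk)}.
\]
The algorithm below uses the estimator and stopping rule of~\cite{BPP}, but dismisses most samples after one comparison with a pivot. The parameter $\beta\ge1$ trades samples for comparisons.

\renewcommand{\thealgorithm}{}
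\begin{algorithm}[h!]
\caption{\alg($V,\epsilon,\delta,\beta$)}
\begin{algorithmic}[1]
\State $p\leftarrow+\infty$ \Comment{pivot}
\State $S\leftarrow\emptyset$ \Comment{distinct samples smaller than $p$, kept sorted}
\State $t,w,r\leftarrow0$ \Comment{samples, running sum of $|S|$, repeats detected}
\Repeat
\State $t\leftarrow t+1$; \ $w\leftarrow w+|S|$; \ $v\leftarrow\rs(V)$
\If{$v<p$}
\State look for $v$ in $S$ by binary search
\State \textbf{if} found \textbf{then} $r\leftarrow r+1$ \textbf{else} insert $v$ in $S$
\If{$|S|>k+\beta t/\log(t+1)$}
\State $p\leftarrow\max S$; \ $S\leftarrow S\setminus\{p\}$ \Comment{lower the pivot}
\EndIf
\EndIf
\Until $r=k$
\State \textbf{return} $w/k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $\beta\ge1$ and assume $k=o(n/\log^3n)$. With probability at least $1-\delta$, \alg\ returns an accurate estimate, draws at most $T=(1+\epsilon+o(1))\Lambda/\sqrt\beta$ samples, and makes at most $(1+\beta+o(1))T$ comparisons. For $\beta=1$ these are $(2+2\epsilon+o(1))\Lambda$ comparisons.
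\end{theorem}
\begin{proof}
We use two standard bounds. By Ville's inequality, a nonnegative supermartingale starting at $1$ ever reaches $y$ with probability at most $1/y$. By Chernoff's bound (see~\cite{DP}), if $Y$ is a sum of independent variables in $[0,1]$ and $\mu\ge\E[Y]$, then $\prob[|Y-\E[Y]|>\eta\mu]\le2e^{-\eta^2\mu/3}$ for $0<\eta<1$.

We start with accuracy, which follows from a martingale argument as in~\cite{BPP}. Given the past, an iteration increments $r$ with probability $|S|/n$. Hence $z^re^{-(z-1)w/n}$ is a supermartingale for every $z>0$. Take $z=1/(1+x)$ with $x=\pm\epsilon$. If the final $w$ is at least $(1+\epsilon)nk$, or at most $(1-\epsilon)nk$, then the corresponding supermartingale has reached
\[
\exp\big(k(x-\ln(1+x))\big)\ge\exp\Big(\frac{k\epsilon^2}{2+2\epsilon}\Big)\ge\frac3\delta.
\]
So each of these two events has probability at most $\delta/3$.

Let us now count samples. Fix any $\eta>0$, and let
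\[
T=\big\lceil(1+\eta)(1+\epsilon)\Lambda/\sqrt\beta\big\rceil,\qquad
\phi=\frac{\beta}{\log(T+1)},\qquad a=\Big\lfloor\frac{\phi n}{1+\epsilon}\Big\rfloor.
\]
Then $\phi\sim2\beta/\log(nk)$, and our assumption gives $k\log n=o(\phi T)$. Imagine that all samples are drawn in advance, and let $N_t$ count those among the first $t$ that are at most $a$. If the pivot drops to $a$ or below at an iteration $t\le T$, then $N_t>k+\phi t$. Since $1+\epsilon a/n\le(1+\epsilon)^\phi$, the sequence $(1+\epsilon)^{N_t-\phi t}$ is a supermartingale. Such a drop thus has probability at most $(1+\epsilon)^{-k}\le(\delta/3)^4$.

If there is no such drop, then $|S|\ge N_t-k$ after each iteration $t\le T$. Apply Chernoff's bound to $\frac1T\sum_{t\le T}N_t$, to which each sample contributes at most $1$. Except with probability $n^{-k}$,
\[
\sum_{t\le T}(N_t-k)\ge(1-o(1))\frac{\phi T^2}{2+2\epsilon}>(1+\epsilon)nk.
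\]
Performing more than $T$ iterations would then give $w>(1+\epsilon)nk$, an event already accounted for.

Finally, let us count comparisons. Break ties among samples by independent continuous labels, and let $R_t$ be the rank of sample $t$ among the first $t$. The $R_t$ are independent, with $R_t$ uniform in $\{1,\dots,t\}$. Each earlier sample below the current pivot either is stored in $S$ or was counted in $r$. So sample $t$ triggers a binary search only if $R_t\le2k+\beta t/\log(t+1)$. The expected number of $t\le T$ satisfying this inequality is at most
\[
\sum_{t\le T}\Big(\frac{2k}t+\frac\beta{\log(t+1)}\Big)=(1+o(1))\phi T.
\]
By Chernoff's bound the actual number is at most $(1+o(1))\phi T$, except with probability $n^{-k}$. A search costs at most $1+\log T$ comparisons, so the first $T$ iterations cost at most $(1+\beta+o(1))T$.

The failure probabilities add up to less than $\delta$, and $\eta$ was arbitrary.
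\end{proof}

\section{Bounding the number of comparisons from below}
For a sample budget $M\in\{1,2,\dots,\infty\}$, which may depend on $n$, let
\[
q(M)=\min_{0<x\le M}\Big(x+\frac{\Lambda^2}x\Big).
\]
Thus $q(\infty)=2\Lambda$, while $q(M)\sim(1+\beta)M$ when $M\sim\Lambda/\sqrt\beta$. The next theorem therefore shows that, as $\epsilon,\delta\to0$, the constants of Theorem~\ref{thm:upper} are optimal for every $\beta$. It also shows that an algorithm limited to $O(\sqrt{nk})$ samples needs $\Omega(\sqrt{nk}\log n)$ comparisons, so the two costs cannot be minimized together.

\begin{theorem}\label{thm:lower}
Assume $k=o(n/\log^3n)$. Consider a randomized algorithm that is accurate with probability at least $1-\delta$ on every set of cardinality in $[n/2,4n]$. Let $\alpha(\rho)$ be the probability that, on a set of cardinality $n$, it stops within $M$ samples and $\rho\,q(M)$ comparisons.
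\begin{enumerate}\itemsep0pt
\item[(i)] There is an absolute constant $\rho>0$ such that $\alpha(\rho)<3/4$ for all large $n$.
\item[(ii)] If $\epsilon,\delta\to0$, then $\alpha(\rho)\to0$ for every fixed $\rho\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\rho\in(0,1)$, and let $Q=\lfloor\rho\,q(M)\rfloor$, $m=\min(M,2Q)$ and $L=\log Q$. We have $m\le4\Lambda$, $Q\ge\rho\Lambda$ and $mQ\le8\Lambda^2$. Since $\Lambda\log n=o(n)$, it follows that
\begin{equation}\label{eq:regime}
Q\to\infty,\qquad m\le2Q,\qquad m=o(n),\qquad m^2/n=o(Q/L).
\end{equation}
Fix the algorithm's coins, stop it when it would exceed either budget, and ignore samples that are never compared. Also skip all comparisons whose outcome is implied by earlier ones. This leaves a ternary decision tree of depth at most $Q$ on samples $X_1,\dots,X_m$. We prove three lemmas that hold uniformly for all such trees, assuming only~\eqref{eq:regime}. We write $\prob_n$ for probability when $|V|=n$, and attach the following objects to each leaf.
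\begin{itemize}\itemsep0pt
\item Let $G$ be the graph on the $m$ samples whose edges are the compared pairs.
\item Let $r$ be the number of outcomes ``$=$''. They partition the samples into $d=m-r$ \emph{classes}.
\item Let $P$ be the partial order on the classes implied by the other outcomes. Its connected components correspond to those of $G$.
\item A \emph{bump} of a linear extension is a pair of classes that are consecutive in it and comparable in $P$. Such a pair is a cover relation of $P$, so it is joined by an edge of $G$.
\item For each component $C$ of $P$, let $d_C$ be its number of classes and $b_C$ the average number of bumps in a linear extension of $C$. Let $W=\frac12\sum_Cd_Cb_C$, noting that $W\le m^2$.
\end{itemize}
When the samples are distinct and fully sorted, $W=\binom m2$ is the weight $w$ of~\cite{BPP}. We will see that $W$ plays the same role for an arbitrary algorithm. We need the following formula.

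\begin{theorem*}[\cite{Stanley}, Section 3.15]
Let $P$ be a poset on $d$ elements. There are integers $c(\sigma)\in\{0,\dots,d-1\}$, one for each linear extension $\sigma$ of $P$, such that for all $n\ge1$ the number of strictly order-preserving maps $P\to\{1,\dots,n\}$ is $\sum_\sigma\binom{n+c(\sigma)}d$.
\end{theorem*}

\begin{lemma}\label{lem:leaf}
For each leaf there is a polynomial $f$ such that, for all $n$, the leaf has probability $u^rf(u)$ with $u=1/n$. On $[0,\frac1{2m}]$ we have $f>0$ and $(\ln f)''\ge-4m^3$. Moreover $(\ln f)'(0)=-W$.
\end{lemma}
\begin{proof}
The inputs reaching the leaf are the strictly order-preserving maps on $P$. Dividing their number by $n^m$ gives
\[
f(u)=\frac1{d!}\sum_\sigma\prod_{i=0}^{d-1}\big(1+(c(\sigma)-i)u\big).
\]
On $[0,\frac1{2m}]$ all factors are at least $1/2$, so each product becomes log-convex when multiplied by $e^{2m^3u^2}$. Sums of log-convex functions are log-convex, whence $(\ln f)''\ge-4m^3$.

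Since $f$ is multiplicative over components, it suffices to compute $(\ln f)'(0)$ for a connected $P$. Say it has $A$ linear extensions, with $b$ bumps on average. There are $A\binom nd$ strict maps with $d$ distinct values. A strict map with $d-1$ values arises, in exactly two ways, by merging two consecutive incomparable classes of a linear extension. So there are $A\frac{d-1-b}2\binom n{d-1}$ of those, and
\[
f(u)=\frac A{d!}\Big(1-\binom d2u+\frac{d(d-1-b)}2u+O(u^2)\Big)
=\frac A{d!}\Big(1-\frac{db}2u+O(u^2)\Big).\qedhere
\]
\end{proof}

We now bound $W$. Roughly, joining a sample to a component costs one comparison, creating a bump costs $L$ comparisons, and the two costs must be paid separately. Let
\[
\Gamma=\frac1{2L}\max_{0\le x\le m}x(Q-x).
\]
Taking $x=m/4$ shows that $\Gamma\ge mQ/(16L)$.

\begin{lemma}\label{lem:weight}
Under $\prob_n$ we have $W\le(1+o(1))\Gamma$, except with probability $e^{-(1-o(1))Q/L}$.
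\end{lemma}
\begin{proof}
Write $X_i=\lceil nU_i\rceil$ with $U_i$ independent and uniform in $(0,1]$. Split $(0,1]$ into $B=2^{\lceil\sqrt L\rceil}$ equal \emph{coarse} cells, and also into $B'=2^{\lfloor L-\sqrt L\rfloor}$ equal \emph{fine} cells. Call an edge $\{i,j\}$ of $G$ \emph{short} if $U_i,U_j$ share a coarse cell, and \emph{tiny} if they share a fine cell. Let $h=Q/\sqrt L$ and $L'=\log(B'/B)\sim L$. Let $Q'$ be the number of short edges, and $F$ the number of edges in a largest forest of tiny edges. Each of the following statements fails with probability at most $e^{-Q/L}$.
\begin{enumerate}
\item[(a)] $r\le Q/L$. Otherwise at least $j=\lceil Q/L\rceil$ samples equal an earlier one. This has probability at most $\binom mj(m/n)^j\le(em^2/(nj))^j$, and we apply~\eqref{eq:regime}.

\item[(b)] Every forest of short edges has fewer than $4h$ edges. There are at most $3^Q$ leaves, and at most $2^Q$ forests in the graph of each. A fixed forest with $j$ edges is entirely short with probability $B^{-j}$. So the failure probability is at most $6^QB^{-4h}\le(6/16)^Q$.

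\item[(c)] $F\le(Q'+h)/L'$. Condition on the coarse cells of all samples. An edge that is not short gives either ``$=$'' or an outcome known in advance. Hence a leaf with $Q'=s$ is determined by the positions of its equalities and by $s$ bits. Let $j=\lfloor(s+h)/L'\rfloor+1=O(Q/L)$. A set of size $Q$ has $2^{O(Q\log L/L)}=2^{o(h)}$ subsets of size $O(Q/L)$. So there are at most $2^{s+o(h)}$ ways to choose such a leaf satisfying (a), together with a forest of $j$ edges in its graph. Each forest is entirely tiny with conditional probability at most $2^{-jL'}\le2^{-s-h}$. Summing over $s$ gives $2^{-h+o(h)}$, to which we add the bound from (a).
\end{enumerate}
Assume (a)--(c), and let $D$ be the number of samples in a largest component of $G$. Applying (b) to a spanning tree of that component gives $Q'\le Q-(D-1)+4h$. Therefore
\begin{equation}\label{eq:forest}
F\le(Q-D+5h+1)/L'.
\end{equation}

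Let $\mathcal D$ be the event that all classes have different values. On $\mathcal D$ these values induce a linear extension of each component $C$. Let $\tilde b_C$ be its number of bumps, and let $\tilde W=\frac12\sum_Cd_C\tilde b_C$. Choose one edge of $G$ for each bump. The chosen edges form disjoint paths once the classes are contracted, so they form a forest, and at most $F$ of them are tiny. Each of the others spans a boundary between fine cells. Within a component, the edges of two bumps with no class in common span disjoint intervals, so each boundary is spanned at most twice. By~\eqref{eq:forest}, and since $h=o(Q)$ and $B'=o(Q/L)$,
\[
\tilde W\le\tfrac12DF+mB'\le W_0
\]
for a deterministic $W_0=(1+o(1))\Gamma$. Thus $\prob_n[\mathcal D,\ \tilde W>W_0]\le3e^{-Q/L}$.

It remains to pass from $\tilde W$ to $W$. By Stanley's formula, given any leaf, $\mathcal D$ has probability at least
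\[
\binom nd\Big/\binom{n+d-1}d\ge(1-2m/n)^m=e^{-o(Q/L)}.
\]
Given the leaf and $\mathcal D$, the linear extension of each component is uniform, so $\tilde W$ has mean $W$. As $\tilde W\le m^2$, if $W>W_0+1$ then $\tilde W>W_0$ with conditional probability at least $m^{-2}$. We conclude that $\prob_n[W>W_0+1]\le m^2e^{o(Q/L)}\cdot3e^{-Q/L}$.
\end{proof}

\begin{lemma}\label{lem:change}
There is $K=(1+o(1))\Gamma/n$ such that for every set $\mathcal E$ of leaves, every $\eta>0$, and every $n'$ with $\theta=n/n'-1\in[-\frac34,\frac34]$,
\[
\prob_{n'}[\mathcal E]\ge\big(\prob_n[\mathcal E]-\eta-o(1)\big)
\exp\Big(-7|\theta|\sqrt{K/\eta}-\frac{K\theta^2}{2(1-|\theta|)^2}\Big).
\]
\end{lemma}
\begin{proof}
The sum of $u^rf(u)$ over all leaves equals $1$ at infinitely many points, hence identically. For each leaf and real $\theta$ let
\[
g(\theta)=r\ln(1+\theta)+\ln f\big(\tfrac{1+\theta}n\big)-\ln f\big(\tfrac1n\big),\qquad Y=g'(0).
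\]
With expectations under $\prob_n$, we have $\E[e^{g(\theta)}]=1$. Differentiating twice gives the usual score identities $\E[Y]=0$ and $\E[Y^2]=-\E[g''(0)]$. Let $\xi=4m^3/n^2$, which is $o(\Gamma/n)$ by~\eqref{eq:regime}. Lemma~\ref{lem:leaf} gives $Y\ge r-W/n-\xi$, and then
\[
-g''(\theta)\le\frac{r+\xi}{(1-|\theta|)^2}\le\frac{Y+W/n+2\xi}{(1-|\theta|)^2}.
\]
By Lemma~\ref{lem:weight} and $W\le m^2$, some $K=(1+o(1))\Gamma/n$ bounds $W/n+2\xi$ both in expectation and with probability $1-o(1)$. In particular $\E[Y^2]\le K$, so $|Y|\le\sqrt{K/\eta}$ with probability at least $1-\eta$. On leaves satisfying both bounds, Taylor's theorem yields
\[
g(\theta)\ge-|\theta Y|-\frac{\theta^2(K+|Y|)}{2(1-|\theta|)^2}
\ge-7|\theta|\sqrt{K/\eta}-\frac{K\theta^2}{2(1-|\theta|)^2}.
\]
At $\theta=n/n'-1$ the likelihood ratio of the leaf is $e^{g(\theta)}$. Summing over the leaves of $\mathcal E$ that satisfy both bounds proves the lemma.
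\end{proof}

Let us return to the theorem. For $0<x\le m$ we have $x(Q-x)\le\rho x(q(M)-x)\le\rho\Lambda^2$. Also $2L\ge\log(nk)$ for large $n$. Hence $K\le(\rho+o(1))k$. The inequality of Lemma~\ref{lem:change} is preserved by averaging over the algorithm's coins. Note too that $1/n=o(\epsilon)$.

For (i), suppose $\alpha(\rho)\ge3/4$. Let $\mathcal E$ be the event of stopping within the budgets with an estimate accurate for $n$, so that $\prob_n[\mathcal E]\ge1/2$. Such an estimate is not accurate for $n'=\lfloor n\frac{1+\epsilon}{1-\epsilon}\rfloor+1$, so $\prob_{n'}[\mathcal E]\le\delta$. Here $|\theta|\le\min(3\epsilon,3/4)$, and $K\theta^2=O(\rho\ln(1/\delta))$. Lemma~\ref{lem:change} with $\eta=1/10$ gives $\prob_{n'}[\mathcal E]\ge\frac13\delta^{O(\sqrt\rho)}$. Since $\delta\le1/4$, this is a contradiction for small enough $\rho$.

For (ii), suppose $\alpha(\rho)\ge4\eta$ infinitely often, for a fixed $\eta>0$. Split the event of stopping within the budgets according to whether $\hat n\ge n$ or $\hat n<n$. One part, $\mathcal E$, has probability at least $2\eta$. Its estimates are inaccurate for $n'=\lceil n/(1+\epsilon)\rceil-1$ in the first case, and for $n'=\lceil n/(1-\epsilon)\rceil$ in the second. In both cases $|\theta|\sim\epsilon$. Since $k\epsilon^2/2\sim\ln(1/\delta)\to\infty$, Lemma~\ref{lem:change} gives $\prob_{n'}[\mathcal E]\ge\delta^{\rho+o(1)}>\delta$, again a contradiction.
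\end{proof}

\section{Finding the first repeat}
In the birthday problem the first repeat occurs after about $\sqrt{\pi n/2}$ samples on average. The same lemmas give the analogous law for comparisons. We say that an algorithm \emph{finds a repeat} when it compares two different samples and obtains ``$=$''.

\begin{theorem}\label{thm:birthday}
For fixed $x>0$, the largest probability with which an algorithm that knows $n$ can find a repeat within $x\sqrt{n\log n}$ comparisons tends to $1-e^{-x^2/4}$. The loop of \alg\ with $k=\beta=1$ attains this limit without knowing $n$ or $x$. For known $n$, the smallest expected number of comparisons to find a repeat is $(1+o(1))\sqrt{\pi n\log n}$.
\end{theorem}
\begin{proof}
Let $Q=\lfloor x\sqrt{n\log n}\rfloor$ and $m=2Q$. Then~\eqref{eq:regime} holds, and $\Gamma/n=Q^2/(8nL)\to x^2/4$. Consider the leaves with $r=0$ in any tree of depth $Q$. Setting $u=0$ in the identity $\sum u^rf(u)=1$ shows that their weights $f(0)$ sum to $1$. Since $m^3/n^2\to0$, Lemma~\ref{lem:leaf} gives
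\begin{equation}\label{eq:norepeat}
f(1/n)\ge f(0)\,e^{-W/n-o(1)}.
\end{equation}
As $W/n\le m^2/n=O(\log n)$, the exceptional leaves of Lemma~\ref{lem:weight} have total weight at most $n^{O(1)}e^{-(1-o(1))Q/L}=o(1)$. Summing~\eqref{eq:norepeat} over the other leaves shows that no repeat is found with probability at least $e^{-x^2/4}-o(1)$.

Consider now \alg. Fix $\eta\in(0,1)$, and let $T=\lfloor(1-\eta)Q/2\rfloor$, $\phi=1/\log(T+1)$ and $a=\lfloor\phi n/(1+\eta)^2\rfloor$. As in the proof of Theorem~\ref{thm:upper}, the first $T$ iterations cost at most $(2+o(1))T\le Q$ comparisons with probability $1-o(1)$. With $N_t$ defined as there, $(1+\eta)^{N_t-\phi t/(1+\eta)}$ is a supermartingale.

The pivot drops to $a$ or below within the first $\sqrt{\log n}$ iterations with probability at most $\phi\sqrt{\log n}=o(1)$. If it does so at a later iteration $t\le T$, then
\[
N_t-\frac{\phi t}{1+\eta}\ge\frac\eta{1+\eta}\cdot\frac t{\log(t+1)}.
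\]
The right-hand side tends to infinity uniformly over such $t$, so by Ville's inequality this too has probability $o(1)$. Without such a drop, the algorithm finds a repeat unless the $N_T$ samples in $\{1,\dots,a\}$ are all distinct. Given $N_T$, they are distinct with probability at most $\exp(-\binom{N_T}2/a)$. Since $N_T\sim aT/n$ in probability, this tends to $\exp(-(\frac{1-\eta}{1+\eta})^2x^2/4)$. Now let $\eta\to0$.

Finally, $\int_0^\infty e^{-x^2/4}\,dx=\sqrt\pi$, so Fatou's lemma gives the lower bound on the expectation. Restarting the loop after every $x_0\sqrt{n\log n}$ comparisons gives expectation at most $(\sqrt\pi+o(1))\sqrt{n\log n}/(1-e^{-x_0^2/4})$, and $x_0$ can be arbitrarily large.
\end{proof}

\section{Estimating with arbitrary precision}
We now remove the restriction on $k$, at the price of fixing $\delta=1/4$ and giving up the leading constant. Let
\[
\kappa=\frac{\log n}{\epsilon^2n},\qquad \ell=\log(2+\kappa),\qquad
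Q^*=n\min\big(\sqrt{\kappa\ell},\ \ell\log n\big).
\]
Thus $Q^*=\Theta(\epsilon^{-1}\sqrt{n\log n})$ for $\kappa\le1$, and $Q^*=\Theta(n\sqrt{\log n\log\log n})$ for $\epsilon=n^{-1/2}$. For $n^{-2}\le\epsilon\le n^{-3/4}$ we have $Q^*=\Theta(n\log^2n)$. This last range includes exact counting, since for $\epsilon<1/(2n)$ an accurate estimate rounds to $n$.

\begin{theorem}\label{thm:all}
Let $n^{-2}\le\epsilon\le1/2$. There is an algorithm that, given only $\epsilon$, with probability at least $3/4$ returns an accurate estimate after $O(Q^*)$ comparisons. Conversely, for an absolute constant $c>0$ and all large $n$, no algorithm making at most $cQ^*$ comparisons is accurate with probability at least $3/4$ on every set of cardinality in $[n/2,4n]$.
\end{theorem}
\begin{proof}
We first describe the algorithm. With suitable constants, each step below meets its guarantee and its cost bound with probability $0.99$. By Theorem~\ref{thm:upper}, $O(\sqrt{n\log n})$ comparisons give $n$ within a constant factor, and hence also all the parameters that follow. Let
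\[
\phi=\min\Big(1,\ \frac{\sqrt{(1+\kappa)/\ell}}{\log n}\Big)\ge\frac1{\log n}.
\]
If $\phi=1$, let $V'=V$. Otherwise let $p$ be the smallest of $\lceil1/\phi\rceil$ samples, and let $V'=\{v:v\le p\}$. Either way $a=|V'|=\Theta(\phi n)$. When $\phi<1$, comparing $O(\phi^{-1}\epsilon^{-2})=O(Q^*)$ samples with $p$ estimates $a/n$ within a factor $1\pm\epsilon/4$.

It remains to estimate $a$ within the same factor. Drawing from $V'$ by rejection, and looking up the result in a sorted list, takes $O(\log n)$ comparisons in expectation. If $\kappa\le1$, then $a=\Theta(n/\log n)$ and $\epsilon^{-2}=O(a)$, so the algorithm of~\cite{BPP} needs $O(\sqrt a/\epsilon)$ such draws.

If $\kappa>1$ we use the classical Lincoln--Petersen estimator. Let $S$ be the set of values seen in $s$ draws, and let $y=1-|S|/a$. Let $\hat y$ be the fraction of $s$ further draws that fall outside $S$. Then $\E[y]\le e^{-s/a}$ and $\E[(\hat y-y)^2]\le e^{-s/a}/s$. Since $\epsilon^{-2}=O(\kappa a)$, Markov's inequality shows that $|S|/(1-\hat y)$ is precise enough when $s$ is a large constant times $a\ell$. In both cases the cost is $O(Q^*)$.

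Let us now prove the lower bound. For $\epsilon>n^{-0.45}$ it follows from Theorem~\ref{thm:lower}(i), and for $\epsilon<n^{-3/4}$ it follows from the case $\epsilon=n^{-3/4}$. So assume $n^{-3/4}\le\epsilon\le n^{-0.45}$, and note that $Q^*\ge n^{0.95}$. Let
\[
Q=\lfloor cQ^*\rfloor,\quad m=2Q,\quad B=\lceil n^{0.1}\rceil,\quad
b=\lfloor n/B\rfloor,\quad \Delta=\lceil10\epsilon b\rceil=\Theta(\epsilon b).
\]
Build $V$ from $B$ consecutive blocks, with sizes $\bb=(b_1,\dots,b_B)$ drawn independently and uniformly among the integers in $[b,b+b/B]$. Write $|\bb|=\sum_jb_j\sim n$. It suffices to show that a deterministic tree of depth $Q$ on $m$ samples is accurate with probability less than $3/4$.

Call a sample \emph{active} if it is compared with another sample of its own block. Let the \emph{record} $\omega$ consist of the block of every sample, the set of active samples, and their relative order (ties included). The record determines the run. Say block $j$ contains $m_j$ samples, of which $s_j$ are active and take $d_j$ distinct values. Every input with the same blocks and the same order on those samples produces the same record, so
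\begin{equation}\label{eq:record}
\prob[\omega\mid\bb]=|\bb|^{-m}\prod_{j=1}^Bb_j^{\,m_j-s_j}\binom{b_j}{d_j}.
\end{equation}
Let $J=\{j:s_j\le\frac b8\ln(2+\kappa)\}$, which depends only on $\omega$. With probability $1-o(1)$ the pair $(\bb,\omega)$ is \emph{typical}, meaning that it has the following four properties.
\begin{itemize}\itemsep0pt
\item Every $b_j$ is at least $\Delta$ away from the ends of its range. This fails with probability $O(\epsilon B^2)$.
\item Every $m_j$ equals $(1+O(1/B))m/B$, by Chernoff's bound.
\item $\sum_js_j=O(Q/\log n)$. Indeed, the comparisons within blocks contain a forest with at least $\frac12\sum_js_j$ edges. As in step (b) of Lemma~\ref{lem:weight}, they contain one with $i$ edges with probability at most $6^Q(2/B)^i$.
\item $b_j-d_j\ge\frac b2(2+\kappa)^{-1/8}$ for all $j\in J$. Indeed, given the blocks of all samples, the run does not depend on the value of a sample until it becomes active. So the active samples of a block form a prefix of a sequence of independent uniform draws from it. The number of elements missed by the first $\lfloor\frac b8\ln(2+\kappa)\rfloor$ draws has mean at least $(1-o(1))b(2+\kappa)^{-1/8}\ge n^{0.8}$, and variance at most its mean. Chebyshev's inequality and a union bound give the claim.
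\end{itemize}

Fix a typical pair. The fraction of blocks outside $J$ is $\gamma=O(Q/(n\ell\log n))=O(c)$, which is at most $1/2$ for small $c$. For real $|t|\le\Delta$, let $\Phi(t)$ be the logarithm of~\eqref{eq:record} when $b_j$ is replaced by $y_j=b_j+t$ for all $j\in J$. Note that $y_j=(1+O(1/B))b$ and $y_j-d_j\ge\frac b4(2+\kappa)^{-1/8}$. We have
\[
-\Phi''(t)=\Big[\sum_{j\in J}\frac{m_j}{y_j^2}-\frac{m|J|^2}{(|\bb|+t|J|)^2}\Big]
+\sum_{j\in J}\Big[\sum_{i=0}^{d_j-1}\frac1{(y_j-i)^2}-\frac{s_j}{y_j^2}\Big].
\]
The first bracket equals $\frac m{b^2}(\gamma(1-\gamma)+O(1/B))$. From $Q\le cn\sqrt{\kappa\ell}$ we get $m\gamma=O(c^2\epsilon^{-2})$ and $m/B=o(\epsilon^{-2})$. For the remaining sum, use $d_j\le s_j$ and $d_j\le\min(m_j,b_j)=O(b\min(Q/n,1))$. It is at most
\[
\sum_{j\in J}\frac{2d_j^2}{y_j(y_j-d_j)^2}
=O\Big(\frac{(2+\kappa)^{1/4}\min(Q/n,1)\,Q}{b^2\log n}\Big)
=O\Big(\frac{c\kappa n}{b^2\log n}\Big)=O\Big(\frac c{\epsilon^2b^2}\Big),
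\]
where the middle step uses $Q\le cn\sqrt{\kappa\ell}$, separately for $\kappa\le1$ and $\kappa>1$.

Altogether $-\Phi''\le O(c)/\Delta^2$, so $\Phi(\Delta)+\Phi(-\Delta)\ge2\Phi(0)-O(c)$. Let $\bb^+$ and $\bb^-$ be the size vectors at $t=\Delta$ and $t=-\Delta$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:shift}
\prob[\omega\mid\bb^+]+\prob[\omega\mid\bb^-]\ge2e^{-O(c)}\prob[\omega\mid\bb].
\end{equation}
Both vectors have the same prior probability as $\bb$. Their totals differ from $|\bb|$ by $\Delta|J|\ge5\epsilon bB$, so an estimate accurate for $\bb$ is accurate for neither. Moreover, for fixed $\omega$ each of the maps $\bb\mapsto\bb^\pm$ is injective. Let $\alpha$ be the probability that the tree is accurate. Summing~\eqref{eq:shift}, weighted by the prior, over the typical pairs on which it is accurate gives $1-\alpha\ge e^{-O(c)}(\alpha-o(1))$. For small enough $c$ this forces $\alpha<3/4$.
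\end{proof}

\end{document}
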